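# Limits of Interval Quadratic Programming: One Generator, One Battery, One Uncertain Demand

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ishizaki, Koike, Ramdani and Imura used monotonicity to compute the exact range of an optimal generator and battery schedule under interval demand. We show that, unless P = NP, no efficient exact method exists once their model also has a battery capacity and a generator ramp limit. Under their terminal condition, the upper limit of the generation is NP-hard to compute. If the battery must instead return to its initial level, the upper limit of the stored energy is NP-hard to compute. Both results need only one uncertain demand value. They hold for every fixed time-invariant plant that satisfies two explicit inequalities and starts from a specified charge. For one uncertain demand, they are sharp in two respects: deleting either added constraint restores polynomial time, and additive approximation takes pseudo-polynomial time.**

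## I. Introduction

When demand is known only up to intervals, an operator needs the range of the optimal schedule in order to reserve generation and storage. Ishizaki, Koike, Ramdani and Imura [1] studied this problem for one generator and one battery with quadratic costs, a battery power limit and a terminal condition. They proved that the optimal generation and battery power are monotone in each demand, so their exact limits are attained in explicit extreme scenarios. They left more general constraints for further study, and the approach was developed in [2], [3].

In this paper, we add two standard constraints: the stored energy lies in $[0,E]$, and the generation changes by at most $R$ per period. The resulting obstruction applies to every exact method, whether or not it uses monotonicity. For any fixed plant satisfying Assumption 1 below, and with a single uncertain demand, we prove the following.

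- Under the terminal condition of [1], it is NP-hard to decide whether the optimal generation in a given period depends on the uncertain demand at all (Theorem 1).
- Under either terminal condition, the optimal generation over $n$ periods can change direction $2^{\Omega(n)}$ times (Corollary 1).
- If the battery must return to its initial level, the upper limit of the stored energy is NP-hard to compute (Theorem 2).

Proposition 1 gives the complementary algorithms.

Lower bounds are known when the constraint matrix can be chosen freely. The outcome range of an interval linear program is NP-hard [4], and one-parameter quadratic programs can have exponentially long solution paths [5]. The closest work is by Li, Liu and You [6]. They embed ReLU networks in parametric quadratic programs and prove that Lipschitz constants are hard to compute even for a scalar parameter. Their network is written into the constraints. Here all costs and limits are constants, the constraint matrix depends only on $n$, and the instance is encoded in the demand data alone.

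We borrow two ideas. Repeated folding of an interval is standard in neural network theory [7] and is also used in [6]. Encoding subset sum as a common point of two succinctly described sets is due to Lohrey [8]. The new step is to make a fixed plant perform exact folds, although every part of an optimal schedule reacts on every other part.

Section II states the problem. Section III represents schedules by chains of rigid blocks and constructs the fold. Section IV proves the lower bounds and their sharpness, and Section V concludes.

**Notation.** We write $\mathbf 1$ for the all-ones vector, $e_t$ for the $t$th unit vector, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{dist}(z,S)$ for the distance from $z$ to a finite set $S\subset\mathbb R$. Input numbers are rationals written in binary.

## II. Problem Formulation

Let $d,x\in\mathbb R^n$ be the demand and the generation. The battery power is $u=x-d$, and the stored energy is $y_t=y_0+\sum_{s\le t}u_s$. We minimize

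$$\alpha_1\|x\|^2+\alpha_2\mathbf 1^{\mathsf T}x+\alpha_3\|u\|^2+\alpha_4\mathbf 1^{\mathsf T}u,\qquad \alpha_1>0,\ \alpha_3\ge0,$$

subject to the power, energy and ramp limits

$$|u_t|\le P,\qquad 0\le y_t\le E,\qquad |x_{t+1}-x_t|\le R, \tag{1}$$

where $P,E,R>0$. Only one demand $d_\tau$ is uncertain. It ranges over an interval, and $d^\circ$ denotes the demand profile at the midpoint. We impose one of two terminal conditions:

$$\text{(T1)}\quad \mathbf 1^{\mathsf T}x=\mathbf 1^{\mathsf T}d^\circ,\qquad\qquad \text{(T2)}\quad \mathbf 1^{\mathsf T}x=\mathbf 1^{\mathsf T}d .$$

Condition (T2) says that $y_n=y_0$. With (T1) and only the power limit, this is the model of [1, Corollary 2] with zero net charging target.

*Problem 1:* Given $d^\circ$, $\tau$ and the interval of $d_\tau$, find the upper and lower limits of the optimal values $x_t^*$, $u_t^*$ and $y_t^*$.

Every instance constructed below is feasible throughout its interval. Put $\gamma:=\alpha_3/\alpha_1$. The lower bounds hold for each plant of the following kind.

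*Assumption 1:* The rational constants $\alpha_1,\dots,\alpha_4,P,E,R$ are fixed and satisfy $E>P$ and $R<2\gamma P$. The initial charge is $y_0=3h$, where
$$h:=\tfrac15\min\{E-P,\ P-R/(2\gamma)\}.$$

For the three cost settings in [1], the bound $2\gamma P$ is about 0.57, 5.7 and 57 GW per period.

The terminal condition makes the linear costs independent of $x$. Thus we minimize $\frac12\|x\|^2+\frac\gamma2\|u\|^2$. By the Karush–Kuhn–Tucker (KKT) conditions, a feasible $x$ is the unique optimum if and only if there are multipliers with $\mu_0=\mu_n=0$ and

$$x_t+\gamma u_t+\rho_t-\pi_t=\mu_t-\mu_{t-1}\qquad(1\le t\le n) \tag{2}$$

that obey the following sign rules:

- $\rho_t>0$ only if $u_t=P$, and $\rho_t<0$ only if $u_t=-P$.
- $\mu_t>0$ only if $x_{t+1}-x_t=R$, and $\mu_t<0$ only if $x_{t+1}-x_t=-R$.
- $\pi_t>\pi_{t+1}$ only if $y_t=0$, and $\pi_t<\pi_{t+1}$ only if $y_t=E$.

## III. Chain Representation of Optimal Schedules

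### A. Chains of Rigid Blocks

Consecutive periods joined by binding ramp limits move together under a small change of demand. The next definition describes this motion.

*Definition 1:* A *chain* is a partition of $\{1,\dots,n\}$ into consecutive blocks of even lengths $m\ge4$. It carries a *height* $Y(t)$, $0\le t\le n$, with $Y(0)=0$, and depends on a parameter $\delta$.

One block is the *source*. It has length 4, its second period is $\tau$, and the increments of $Y$ on it are $\delta,0,\delta,\delta$.

Every other block has a constant *bias* $\theta$ and a variable *slope* $v$, which is the increment of $Y$ in each of its periods. Such a block may have:

- a sign restriction, $v\ge0$ or $v\le0$;
- one *support* after $\ell$ of its periods, where $\ell$ is even and $6\le\ell<m$. A support is either a *hinge*, where $Y=0$ is required, or a *stop*, where $Y\ge0$ is required.

A block with neither feature is *plain*. We require $Y(n)=-\delta$ under (T1) and $Y(n)=0$ under (T2). The chain problem is to minimize $\frac12\sum m(v+\theta)^2$, summed over the blocks other than the source.

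The KKT conditions of the chain problem assign a *price* to each block boundary. For a block with left price $p$ and right price $p'$, they read as follows.

- **(E1)** Without a support, $p=p'$. At a stop, $p\ge p'$, with equality if the height at the stop is positive. A hinge imposes no condition.
- **(E2)** Outside the source, $v$ is the projection of $\frac{\ell p+(m-\ell)p'}{m}-\theta$ onto the permitted range of $v$. Without a support, this expression is $p-\theta$.

We call a feasible configuration satisfying (E1) and (E2) an *equilibrium*. A feasible chain has an equilibrium, and its slopes are unique.

The *mirror image* of a sequence of non-source blocks reverses time and the sign restrictions, and negates the biases. Its equilibria are the reversed ones, with the same heights and with slopes and prices negated.

*Lemma 1:* Let Assumption 1 hold, and let a chain with rational biases be feasible for all $|\delta|\le D$. In time polynomial in $n$ and the encoding lengths, one can compute $\zeta>0$, a positive demand profile $d^\circ$, and vectors $x^\circ,y^\circ$ with the following property. For all $|\delta|\le D$, the scheduling problem with $d=d^\circ+\zeta\delta e_\tau$ is feasible, and

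$$y_t^*=y_t^\circ+\zeta Y(t),\qquad x_t^*=x_t^\circ+\zeta v .$$

Here $Y$ is the equilibrium height, and the second formula holds on each non-source block with its equilibrium slope $v$.

*Proof:* We first construct a nominal optimum with the right tight constraints, and then perturb it.

*Nominal generation.* Put $\omega=R/(2\gamma)$, $\epsilon=\min\{R,\gamma h\}/(3n^2)$ and $C=R+2P$. Let $j(t)\ge1$ be the index of the block containing $t$, and let $g(t)$ count the hinges at times before $t$. Define

$$\bar x_t=C+(-1)^tR/2+\epsilon j(t),\qquad \bar\pi_t=C+c_0-\epsilon g(t),\qquad \bar\rho=-\epsilon e_\tau .$$

Here $c_0$ is the mean of the numbers $\epsilon j(t)+\epsilon g(t)+\bar\rho_t$, all of which lie in $[0,\epsilon n]$. The ramp $\bar x_{t+1}-\bar x_t$ equals $R$ for odd $t$, $-R+\epsilon$ at block boundaries, and $-R$ for the other even $t$. Set

$$w_t=3h+\gamma^{-1}\sum_{s\le t}(\bar\pi_s-\bar x_s-\bar\rho_s).$$

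Then $w_0=w_n=3h$. Moreover, $w_t$ is within $h/3$ of $3h$ for even $t$, and within $h/3$ of $3h+\omega$ for odd $t$.

*Nominal storage.* Let $\bar y_t$ equal $w_t$ at block boundaries (including $0$ and $n$), $0$ at supports, $2h$ at the other even times, and $\omega+4h$ at odd times. Then make two modifications.

- In the source and in each block with $v\ge0$, set the values after one and two periods to $P+h$ and $h$. Mark the second period.
- In each block with $v\le0$, set the values after two and three periods to $h$ and $P+h$. Mark the third period.

Put $\bar u_t=\bar y_t-\bar y_{t-1}$. In the marked periods, $\bar u_t$ is $-P$ and $P$, respectively. In all other periods $|\bar u_t|\le P-h$. Away from the supports, $h\le\bar y_t\le E-h$.

Define $\bar\mu_t=\gamma(\bar y_t-w_t)$. It vanishes at block boundaries, is at least $2\gamma h/3$ at odd times, and is at most $-2\gamma h/3$ at the other even times. Thus (2) and the sign rules hold for the demand $\bar x-\bar u$.

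*Perturbation.* Take an equilibrium. Let $p_t$ be the left price of the block containing $t$ up to its support, and the right price afterwards. On a non-source block, set

$$d_t^\circ=\bar x_t-\bar u_t+\zeta(1+\gamma)\theta,\qquad x_t=\bar x_t+\zeta\big(v+(1+\gamma)\theta\big).$$

On the source, set $d_t^\circ=\bar x_t-\bar u_t$ and $x_t=\bar x_t+\zeta\delta$. Then $y_t=\bar y_t+\zeta Y(t)$, the terminal condition holds, and all ramps inside blocks are unchanged. The energy limits at supports and the power limits in marked periods follow from the chain constraints.

Put $\pi_t=\bar\pi_t+\zeta(1+\gamma)p_t$. Keep $\rho_t=\bar\rho_t$ in unmarked periods. In each marked period, choose $\rho_t$ so that the left side of (2) sums to zero over the block. Outside the source, this gives

$$\rho_t=\zeta(1+\gamma)\big(\ell p+(m-\ell)p'-m(v+\theta)\big),$$

which obeys the sign rule by (E2). In blocks without a marked period, the sum is already zero by (E2). Now define $\mu$ by (2). It vanishes at all block boundaries. The sign rule for $\pi$ at stops follows from (E1).

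Every remaining condition either holds identically or held at the nominal point with margin at least $\min\{\epsilon,h,2\gamma h/3\}$. The latter conditions are the slack constraints, the sign of $\mu$ inside blocks, the sign of $\rho_\tau$, and the price drops at hinges. They persist for small $\zeta$.

To choose $\zeta$ uniformly, note that the equilibria with a fixed complementarity pattern form a polyhedron. Its coefficients are integers of size $O(n)$, and its right-hand side is linear in $\delta$ and the biases. By Cramer's rule, for each $|\delta|\le D$ some equilibrium has all entries bounded by an explicit number $M$ of polynomial encoding length. Enlarge $M$ to bound $D$ and the biases as well. All perturbations above are $O(\zeta nM)$, so a $\zeta$ of polynomial encoding length suffices. The demands are positive because $\bar x_t-\bar u_t>P$. ■

Lemma 1 allows us to work with chains in both hardness proofs.

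### B. An Exact Fold

At a block boundary with height $Y$ and price $p$, define the *residual*

$$r:=Y+32p.$$

A plain block of length 32 and bias 0 ends at height zero exactly when the residual at its left end is zero. The following *cell* with threshold $\theta$ preserves zero residual while folding the price.

| Block | Length | Bias | Feature |
|---|---|---|---|
| 1 | 12 | $-5\theta/3$ | plain |
| 2 | 16 | $\theta$ | $v\ge0$ |
| 3 | 18 | $\theta$ | stop after 12 periods |
| 4 | 24 | $\theta/3$ | hinge after 8 periods |

*Lemma 2:* Let $(p,r)$ and $(p',r')$ be the price and residual at the left and right ends of a cell.

(a) If $r'=0$, these values extend to an equilibrium of the cell if and only if $r=0$ and $p'=|p-\theta|/8$.

(b) In an equilibrium with $p'\ge|r'|$, there is $\sigma\in\{-1,1\}$ such that $r=\sigma r'/8$ and $|p-\theta-8\sigma p'|\le|r'|/4$.

*Proof:* Put $s=p-\theta$. Let $\theta+q$ be the price between blocks 3 and 4, and let $Y_2,Y_3$ be the heights at the right ends of blocks 2 and 3. Blocks 1 and 2 give

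$$Y_2=r-20s+16\max\{s,0\}.$$

Block 4 has slope $v_4=(q+2p')/3$. Its hinge gives $Y_3=-8v_4$ and final height $16v_4$. Equivalently,

$$q=-8p'+\tfrac3{16}r',\qquad Y_3=16p'-\tfrac12r'.$$

Block 3 has slope $v_3=(2s+q)/3$, and (E1) leaves two cases.

In the first case, the height at the stop is zero and $s\ge q$. Then $v_3=Y_3/6$ and $Y_2=-2Y_3$, so

$$s=8p'-\tfrac7{32}r',\qquad r=\tfrac18r'+16\min\{s,0\}. \tag{3}$$

In the second case, $s=q$ and the height $Y_3-6q$ at the stop is nonnegative. Then $Y_2=Y_3-18q$, so

$$s=-8p'+\tfrac3{16}r',\qquad r=-\tfrac18r'-16\max\{s,0\}. \tag{4}$$

In both cases the inequality is equivalent to $512p'\ge13r'$. All steps are reversible, and setting $r'=0$ proves (a). If $p'\ge|r'|$, then $s\ge0$ in (3) and $s\le0$ in (4), which proves (b). ■

Thus a cell folds the price forward and passes a small residual backward. We now compose cells.

Call $a=(a_0,\dots,a_k)$, $k\ge1$, *admissible* if $a_1,\dots,a_k$ are positive multiples of 10 and $a_i>\sum_{j>i}a_j$ for $i\ge1$. Define

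$$S(a):=\Big\{a_0+\sum_{i=1}^k\sigma_ia_i:\ \sigma_i=\pm1\Big\},\qquad K:=\frac{8^{-k-1}}{32},\qquad H:=8^{-k-1}K.$$

The set $S(a)$ has $2^k$ points, whose differences are multiples of 10.

The *ladder* $L(a)$ consists of cells $i=0,\dots,k$ with thresholds $8^{-i}a_i/32$. Write $(p_i,r_i)$ for the values at the left end of cell $i$, and $(p_{k+1},r_{k+1})$ for those at the right end of the ladder. Put $z_i:=32\cdot8^ip_i$.

*Lemma 3:* Let $a$ be admissible and $r_{k+1}=0$. The end values extend to an equilibrium of $L(a)$ if and only if $r_0=0$ and $p_{k+1}=K\operatorname{dist}(z_0,S(a))$.

*Proof:* By Lemma 2(a), the equilibrium conditions say that all residuals vanish and $z_{i+1}=|z_i-a_i|$. Let $S_i=\{a_i+\sum_{j>i}\sigma_ja_j:\sigma_j=\pm1\}$. For $i<k$, we have $S_{i+1}\subset[10,\infty)$ and $S_i=(a_i+S_{i+1})\cup(a_i-S_{i+1})$. Hence $\operatorname{dist}(z_i,S_i)=\operatorname{dist}(z_{i+1},S_{i+1})$. Finally, $\operatorname{dist}(z_k,S_k)=z_{k+1}=p_{k+1}/K$. ■

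A ladder can also report membership in $S(a)$ at its own input. The *probe* for $a$ is $L(a)$ followed by five blocks and required to end at height zero. The first block is plain, with length 16 and bias $-2K$. The other four have length 8 and the following restrictions and biases:

$$(v\le0,\ K),\qquad(v\ge0,\ 9K/8),\qquad(v\ge0,\ 23K/8),\qquad(v\le0,\ 3K).$$

*Lemma 4:* For admissible $a$, every equilibrium of the probe has the following properties.

(i) $|r_0|\le H$.

(ii) If $r_0>0$, then $0<z_0-\eta<4$ for some $\eta\in S(a)$.

(iii) If $|z_0-\eta-2|\le1/2$ for some $\eta\in S(a)$, then $r_0=H$.

*Proof:* The last five blocks share the price $Kz_{k+1}$. Adding their increments by (E2) shows that the final height is zero exactly when

$$r_{k+1}=K\max\big\{0,\ \min\{8(z_{k+1}-1),\ 1,\ 8(3-z_{k+1})\}\big\}. \tag{5}$$

Suppose that $r_{k+1}=0$. Then $r_0=0$ by Lemma 3. The hypothesis of (iii) cannot hold, because it would give $z_{k+1}\in[3/2,5/2]$ and hence $r_{k+1}=K$.

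Otherwise $1<z_{k+1}<3$ and $0<r_{k+1}\le K$. We proceed downward from $i=k$, maintaining $z_{i+1}\ge1$ and $|r_{i+1}|\le8^{i-k}K$. These bounds give $p_{i+1}\ge K\ge|r_{i+1}|$. Lemma 2(b) therefore yields

$$r_i=\sigma_ir_{i+1}/8,\qquad |z_i-a_i-\sigma_iz_{i+1}|\le64^{i-k}/32.$$

The errors sum to less than $1/30$. Thus $z_i$ is within $3+1/30$ of $S_i$. For $i\ge1$ this gives $z_i\ge1$, which continues the induction.

At $i=0$, with $\sigma=\sigma_0\cdots\sigma_k$, we obtain

$$r_0=\sigma8^{-k-1}r_{k+1},\qquad |z_0-\eta'-\sigma z_{k+1}|<1/30\quad\text{for some }\eta'\in S(a).$$

This proves (i) and (ii). Under the hypothesis of (iii), the spacing of $S(a)$ forces $\eta'=\eta$. Then $\sigma=1$ and $|z_{k+1}-2|<1/2+1/30$, so (5) gives $r_{k+1}=K$ and $r_0=H$. ■

## IV. Application to Power Supply Scheduling

We reduce from the NP-complete problem PARTITION [9]: given positive integers $c_1,\dots,c_k$, decide whether $\sum\sigma_ic_i=0$ for some signs $\sigma_i$. Put $W=\sum c_i$ and

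$$a_0=b_0=0,\qquad a_i=20W2^{k-i},\qquad b_i=a_i+10c_i\quad(1\le i\le k).$$

Both vectors are admissible. The sets $A:=S(a)$ and $B:=S(b)$ are symmetric about zero and consist of multiples of 10. Moreover,

$$A\cap B\ne\emptyset\iff\text{the PARTITION instance is solvable.} \tag{6}$$

Indeed, a common point gives $\sum(\sigma_i-\sigma_i')a_i=10\sum\sigma_i'c_i$. The left side is a multiple of $20W$ and the right side has absolute value at most $10W$, so both vanish. For the converse, take $\sigma=\sigma'$.

Throughout, let $D=10+\sum b_i$. All chains below have $O(k)$ periods.

The threshold problems below ask whether some demand in the interval has an optimal schedule with a specified entry above a given rational. They belong to NP: after guessing which constraints may carry multipliers, the optimality conditions form a linear system in the demand, the schedule and the multipliers.

### A. Limits of the Generation

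*Theorem 1:* Fix a plant satisfying Assumption 1, impose (T1), and let one demand be uncertain. The threshold problems for $x_t^*$ and $u_t^*$ are NP-complete. Deciding whether $x_t^*$ is monotone in $d_\tau$ is coNP-hard. Unless P = NP, the width of the range of $x_t^*$ cannot be approximated within any finite factor in polynomial time.

*Proof:* We use two more blocks.

The *inverter* has length 96, bias 0 and a hinge after 64 periods. Its slope is $v=(2p+p')/3$, and its end heights are $-64v$ and $32v$. Hence, if its right residual is zero, its equilibrium conditions say exactly that its left residual is zero and $p'=-p/2$.

The *gate* has length 12, bias $-K$, a hinge after 6 periods, and the restriction $v\ge0$.

Consider the chain

$$\text{source},\ \ L(3a),\ \ \text{inverter},\ \ \text{plain},\ \ \text{gate},\ \ \text{plain},\ \ \text{mirror image of }L(b),$$

where both plain blocks have length 32 and bias 0.

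Hold the gate slope at zero, and impose the equilibrium conditions on all other blocks. Both ends of the gate then have height zero. The residuals entering the two plain blocks therefore vanish, where the right half is read in reverse.

The first ladder starts at height $3\delta$, and the mirrored ladder starts at height $Y(n)=-\delta$. By Lemma 3, these conditions have a solution, and they force $z_0=-3\delta$ and $z_0=\delta$, respectively. In particular, the chain is feasible. The prices at the two ends of the gate are forced to be

$$p=-\tfrac32K\operatorname{dist}(\delta,A),\qquad p'=-K\operatorname{dist}(\delta,B).$$

Condition (E2) at the gate holds with slope zero exactly when $(p+p')/2+K\le0$. Thus the equilibrium slope of the gate is zero if and only if

$$\tfrac32\operatorname{dist}(\delta,A)+\operatorname{dist}(\delta,B)\ge2, \tag{7}$$

and otherwise it is positive.

If $A\cap B=\emptyset$, the two sets are at least 10 apart, so (7) holds for every $\delta$. If they intersect, (7) fails at a common point but holds at $\delta=\pm D$.

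Apply Lemma 1 and let $t$ be a period of the gate. By (6), $x_t^*$ is identically $x_t^\circ$ if the PARTITION instance is unsolvable. If it is solvable, $x_t^*$ equals $x_t^\circ$ at both ends of the interval and exceeds it somewhere inside. Since $u_t^*=x_t^*-d_t^\circ$, all claims follow. ■

In the solvable case, the two extreme scenarios agree on $x_t^*$ and both miss its upper limit. The same construction shows how badly monotonicity can fail.

*Corollary 1:* Under Assumption 1 and either terminal condition, there are instances with $n=O(k)$ periods in which some $x_t^*$ has at least $2^k$ strict local extrema as a function of the single uncertain demand.

*Proof:* Take $k$ odd and all $c_i=1$, so that $A\cap B=\emptyset$. Under (T1), the plain block before the gate has slope $-\frac32K\operatorname{dist}(\delta,A)$.

Under (T2), use the source, $L(3a)$, and a plain block of length 32 and bias 0. By Lemma 3, an equilibrium exists and the last slope is $3K\operatorname{dist}(\delta,A)$.

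In both cases apply Lemma 1, noting that $|A|=2^k$. ■

### B. Limits of the Stored Energy

The preceding reduction uses the fact that, under (T1), the uncertain demand also moves the final stored energy. Under (T2) it does not. We therefore place the source in the middle and read the residuals that return to it.

*Theorem 2:* Fix a plant satisfying Assumption 1, impose (T2), and let one demand $d_\tau$ be uncertain. The threshold problem for $y_{\tau-1}^*$ is NP-complete.

*Proof:* Let $b'=(-4,b_1,\dots,b_k)$, so that $S(b')=B-4$. Consider the chain

$$\text{mirror image of the probe for }a,\ \ \text{source},\ \ \text{plain},\ \ \text{probe for }b',$$

where the plain block has length 32 and bias 0. The conditions $Y(0)=Y(n)=0$ are the end conditions of the probes. The chain is feasible: give the plain block slope $-3\delta/32$ and all other non-source blocks slope zero.

In an equilibrium, let $p$ be the common price on the source and the plain block. Let $Y_L$ be the height at the left end of the source. The input residuals of the two probes are

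$$r_A=Y_L-32p,\qquad r_B=Y_L+3\delta+64p.$$

Their normalized input prices are $z:=-32p$ and $-z$. Solving these equations gives

$$z=\delta-\frac{r_B-r_A}{3},\qquad Y(\tau-1)=Y_L+\delta=\frac{2r_A+r_B}{3}. \tag{8}$$

By Lemma 4(i), $|z-\delta|\le H<1/2$.

Suppose that $\eta\in A\cap B$, and take $\delta=\eta+2$. Then $z$ is within $1/2$ of $\eta+2$. Also, $-z$ is within $1/2$ of $(-\eta-4)+2$, and $-\eta-4\in S(b')$. Lemma 4(iii) gives $r_A=r_B=H$, so $Y(\tau-1)=H$.

Conversely, suppose that $Y(\tau-1)>2H/3$ for some $\delta$. By (8) and Lemma 4(i), both residuals are positive. Lemma 4(ii) gives $\eta\in A$ and $\eta'\in B$ with

$$0<z-\eta<4,\qquad 0<-z-\eta'+4<4.$$

Hence $|\eta+\eta'|<4$. Both numbers are multiples of 10, so $\eta=-\eta'\in A\cap B$.

By (6) and Lemma 1, the upper limit of $y_{\tau-1}^*$ exceeds $y_{\tau-1}^\circ+2\zeta H/3$ exactly when the PARTITION instance is solvable. ■

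### C. Sharpness

The reductions use both added constraints and exponentially small differences between schedules. With one uncertain demand, neither feature can be avoided unless P = NP.

*Proposition 1:* Consider any instance of Problem 1, under either terminal condition, that is feasible throughout its interval. Assumption 1 is not required.

(a) If either the energy limits or the ramp limits are deleted from (1), Problem 1 is solvable exactly in polynomial time.

(b) With all limits present, Problem 1 is solvable to additive error $\varepsilon$ in time polynomial in the input length, $1/\varepsilon$, $\gamma$, $P$ and the largest absolute demand.

*Proof:* We use standard facts. A convex quadratic program is exactly solvable in polynomial time [10]. The solution $x^*$ is continuous and piecewise affine in $d_\tau$, and the values of $d_\tau$ with a given set of tight constraints form an interval [11]. By Cramer's rule, the pieces and their endpoints have polynomial encoding length.

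(a) By Lemma 5 in the Appendix, there are polynomially many pieces. Bisect the interval repeatedly, discarding any subinterval whose ends have the same tight constraints. Only polynomially many subintervals survive at each depth. After polynomially many rounds, each isolates one breakpoint, which continued fractions recover exactly. Every limit is attained at a breakpoint or an endpoint.

(b) Let $V(d_\tau)$ be the optimal value of $\frac12\|x\|^2+\frac\gamma2\|u\|^2$. It is convex, and
$$0\le V\le\bar V:=n\big((\max|d_t|+P)^2+\gamma P^2\big).$$
For a subinterval $J=[s_1,s_2]$, put

$$G(J)=\tfrac12\big(V(s_1)+V(s_2)\big)-V\big(\tfrac{s_1+s_2}2\big).$$

Averaging the two optimal schedules shows that $\|x^*(s_1)-x^*(s_2)\|^2\le8G(J)$. Convexity gives $G(J')\le2G(J)$ for $J'\subseteq J$.

Bisect every interval with $G(J)>\varepsilon^2/(16n)$. On each final interval, $x^*$ is within $\varepsilon/\sqrt n$ of its value at the left end. Since $u$ and $y$ are explicit affine functions of $x$ and $d_\tau$, this determines all limits to within $\varepsilon$.

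The quantity $G(J)$ is at most the variation of $V$ on $J$, and the total variation is at most $2\bar V$. Thus at most $32n\bar V/\varepsilon^2$ intervals are bisected at each depth. The depth is polynomial, because $V$ has a Lipschitz constant of polynomial encoding length. ■

## V. Conclusion

Unless P = NP, efficient exact interval scheduling cannot be extended from the model of [1] to a battery capacity together with a ramp limit. The obstruction already appears for a fixed plant satisfying Assumption 1 and one uncertain number. With one uncertain demand, either constraint alone remains tractable.

We have not determined the exact complexity of the generation limits under (T2), where we prove only exponential oscillation. We also make no hardness claim for plants outside Assumption 1.

## Appendix

*Lemma 5:* In the setting of Proposition 1(a), $x^*$ has polynomially many affine pieces.

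*Proof:* A continuous function of one variable that agrees at every point with one of $N$ affine functions has at most $N^2$ pieces. We therefore count affine formulas.

*No ramp limits.* Cut the horizon at the times when $y\in\{0,E\}$. On each resulting run, $\pi$ is constant and $u_t$ is the projection of $(\pi-d_t)/(1+\gamma)$ onto $[-P,P]$.

There are $O(n^2)$ choices of the run and of the limits reached at its ends. Each choice fixes $\sum u_t$ over the run as an affine function of $d_\tau$. Since all other demands are fixed, the run has only $O(n)$ saturation patterns. These data determine $x_t^*$ as an affine function of $d_\tau$, giving $O(n^3)$ formulas for each coordinate.

*No energy limits.* Now $\pi$ is constant over the horizon. Fix a run $I$ of periods not containing $\tau$. Consider all solutions of (2) on $I$ that have $\rho=0$ and obey the ramp limits and their sign rules inside $I$. We claim that they have only $O(n^4)$ patterns of tight ramps.

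For two such solutions, let $f_t$ be the difference of their multipliers $\mu_t$, and let $g_t$ be the difference of their ramps $x_{t+1}-x_t$. Whenever $t,t+1\in I$,

$$f_{t+1}-2f_t+f_{t-1}=(1+\gamma)g_t,\qquad f_tg_t\ge0.$$

If $g_t<0$, then $f_t\le0$ and one of $f_{t-1},f_{t+1}$ is smaller than $f_t$. Continuing in that direction, $f$ stays negative and decreasing, so $g\le0$ on that whole side. Hence $g$ never has the signs $+,-,+$ at three increasing times.

It follows that the sets $\{t:x_{t+1}-x_t=R\}$ shatter no three points. By Sauer's lemma [12], a family of subsets of an $n$-element set that shatters no three points has $O(n^2)$ members. The same argument applies to $-R$, proving the claim.

Let $s$ be the first period after $\tau$ with a tight power limit, if one exists. Given $s$ and the sign of $u_s$, the tail $(x_s^*,\dots,x_n^*)$ minimizes

$$\sum_{t\ge s}\big(\tfrac12x_t^2+\tfrac\gamma2u_t^2-\pi x_t\big)$$

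subject to its own power and ramp limits and the fixed value of $u_s$. This minimizer is a continuous function of $\pi$ alone.

Each of its coordinates is either at a power limit or lies in a maximal run without tight power limits. In the latter case, the coordinate is an affine function of $\pi$ determined by three things: the run, the limits reached at its neighbors, and the tight ramps in and next to it. By the claim, there are polynomially many choices. The tail therefore has polynomially many pieces in $\pi$, and hence polynomially many sets of tight constraints.

The same holds for the part up to the last tight power limit before $\tau$. The claim covers the two remaining runs adjacent to $\tau$, and only a constant number of constraints are left. Thus $x^*$ has polynomially many sets of tight constraints, each of which determines it as an affine function of $d_\tau$. ■
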